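# Minimax Estimation of Two-Way Effects under Unknown Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of worker and firm effects when matches are formed by sorting on latent types, so that the network is itself informative about the effects. Types, matching and errors are nonparametric, expected degrees are bounded, and the graph need not be connected. We find the exact asymptotic minimax risk over the markets that share given first and second moments, with the minimum taken over all functions of the outcomes and the network. A single shrinkage estimator attains it without knowing the moments or the matching rule. A Gaussian market with logit matching is least favorable. In every such market, for any number of latent factors and any strength of sorting, the estimator attains the Bayes risk of an oracle who knows the market. We also derive the prior that link formation implies, and show that shrinkage based on the normalized adjacency matrix can miss the optimal risk by an arbitrarily large factor.

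JEL CLASSIFICATION: C11, C13, C14, C23, J31

KEY WORDS: Assortative Matching, Boundary Irrelevance, Empirical Bayes, Limited Mobility, Link Formation, Minimax Risk, Two-Way Effects.

## 1 Introduction

Linked data are routinely used to split wages into worker and firm effects (Abowd, Kramarz and Margolis, 1999), or test scores into student and teacher effects. Two features make this difficult. Few units move, so least squares is noisy (Jochmans and Weidner, 2019). Units also sort, so linked effects are dependent and the network is a signal about them. The first feature calls for shrinkage. The second makes it unclear how to shrink.

Cheng, Ho and Schorfheide (2025), henceforth CHS, address both with a Gaussian prior built from the normalized adjacency matrix. They tune its four hyperparameters by unbiased risk estimation. Under conditions on the small Laplacian eigenvalues, they show that the result matches the best member of that family. They note that a model of link formation would determine the prior, but they do not derive it, and they leave a nonparametric treatment open. A basic question remains. When sorting generates the network, how well can *any* method estimate the effects, and which method does so? We answer it in a nonparametric model of a sparse matching market.

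Our first and main contribution is an exact minimax theorem. Each market has a risk $V_c$, determined by its second moments and its degree distribution. One empirical Bayes estimator has risk at most $V_c+o(1)$ in every market. Each market also has a Gaussian counterpart with the same moments in which no estimator does better, even one that knows the market and has unlimited computing power. Errors may be non-normal and heteroskedastic. No eigenvalue condition is needed, and the graph need not have a giant component.

Our second contribution is the Bayes risk of Gaussian markets, which supplies the lower bound. With an exogenous network this would be elementary, because the posterior would be normal. Under sorting the posterior is not normal, and the network alone can reveal much about the types. We prove that the posterior mean is nevertheless asymptotically linear in nearby outcomes. The key fact is that knowing the exact types of all distant firms adds nothing to knowing the outcomes, however noisy these are.

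Third, we derive the prior implied by link formation in Gaussian markets. Its quadratic part is a Bethe Hessian, which is often indefinite. We bound, in finite samples, the error from replacing this matrix by its positive part. Fourth, we exhibit markets in which the optimal estimator explains nearly all of the variance of the firm effects, while the best member of the CHS family explains nearly none.

Recent work develops ridge estimation (He and Robin, 2026), shrinkage by sample splitting (Kline, 2025), and nonparametric empirical Bayes methods for regression coefficients (Fan et al., 2023; Han and Zhang, 2026; Chen, Deb and Ignatiadis, 2026). The regression results in the last group take the effects to be i.i.d. and independent of the design, which excludes sorting. Bonhomme, Lamadon and Manresa (2019) and Abowd, McKinney and Schmutte (2019) model sorting on latent types, and Bonhomme (2020) discusses the difficulty of reconciling random effects with link formation. To our knowledge, the smallest attainable risk for the effects has not been determined when a sparse network depends on them.

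Our proof compares estimators that do and do not know the types on a distant boundary. This strategy comes from the study of block models (Mossel, Neeman and Sly, 2016; Kanade, Mossel and Schramm, 2016; Abbe et al., 2021). Yu and Polyanskiy (2022) prove that the boundary is irrelevant for symmetric binary types. We give a different argument, based on mass transport, for Gaussian types of any dimension.

The results have three limits. Our risk averages over the effects and the network, whereas CHS condition on both, so neither theorem contains the other. In a particular non-Gaussian market a nonlinear estimator may beat $V_c$. Finally, the minimax theorem gives no convergence rate or explicit tuning rule.

Section 2 sets up the model. Section 3 derives the prior and defines the estimator. Section 4 states the optimality results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Two-Way Effects Model with Link Formation

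There are $c$ firms and a fixed number $T\ge2$ of periods. Worker $i$ has employer $j(i,t)$ in period $t$ and outcomes
$$y_{it}=\alpha_i+\beta_{j(i,t)}+u_{it},\qquad y_i=(y_{i1},\dots,y_{iT})'.$$

**Firms.** Firm $j$ has an observed class $x_j$ in a fixed finite set, such as a size bin or an industry. It draws a latent type $\xi_j\sim F_{x_j}$ from a standard Borel space, independently of other firms. Its effect is $\beta_j=b(x_j,\xi_j)$, normalized to have mean zero in the first class. Types can contain much more than the effect, so firms with equal effects can attract different workers.

**Workers.** A *pattern* $p$ lists $n_p\le T$ distinct employer *slots*, the class of each slot, and the slot occupied in each period. Stayers have $n_p=1$ and movers have $n_p\ge2$. The set $\mathcal P$ of patterns is fixed. Every class occurs in a mover pattern, and mover patterns link all classes.

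Each pattern has a law $\Gamma_p$ for $(\xi_1,\dots,\xi_{n_p},\alpha,u_1,\dots,u_T)$. Under $\Gamma_p$, each $\xi_s$ has the type distribution of its class, and the types have a density $\kappa_p$ relative to the product of these distributions. A *market* $\Gamma$ consists of the $F_x$, the function $b$, and the $\Gamma_p$.

**Matching.** A *career* $e$ is a pattern $p$ whose slots are filled by distinct firms of the right classes. Write $\kappa_e$ for $\kappa_p$ evaluated at their types. Each career has a nonrandom weight $w_e\ge0$, which reflects size and distance. Given the types, independently across careers,
$$\#\{\text{workers with career }e\}\sim\text{Poisson}(w_e\kappa_e).$$
Each worker then independently draws $(\alpha_i,u_i)$ from $\Gamma_p$, conditional on her employers' types. This is a random hypergraph of the kind studied by Bollobás, Janson and Riordan (2011).

The econometrician observes the outcomes $Y$ and the graph $\mathcal G$ of careers. She knows neither $\Gamma$ nor $w$. Below, $M\ge1$ is a constant that she also need not know.

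**Assumption 2.1 (Market).** Under each $\Gamma_p$:

(i) $\mathbb E[u\mid\alpha,\xi_1,\dots,\xi_{n_p}]=0$, the $u_t$ are uncorrelated, and $\mathbb Eu_t^2\ge1/M$. Effects and errors have fourth moments at most $M$.

(ii) $\mathbb E\log_+\kappa_p\le M$. The density of each pair of types is square integrable with respect to the product of its marginals.

(iii) $\operatorname{Var}\sum_sf_s(\xi_s)\ge M^{-1}\sum_s\operatorname{Var}f_s(\xi_s)$ for all square integrable $f_s$.

Condition (i) imposes exogenous mobility and lets error variances depend on the types and on $\alpha$. Conditions (ii) and (iii) exclude deterministic relations among a worker's employers. Sorting may otherwise be arbitrarily strong and of either sign.

Fix a sequence $\delta_c\to0$, for example $1/\log c$. For $j\ne l$, put $\bar w_{jl}=\sum_{e\ni j,l}w_e$.

**Assumption 2.2 (Weights).** Each class has at least $c/M$ firms, and:

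(i) For each firm, each pattern, and each slot of that firm's class, the careers that put the firm in that slot have total weight in $[1/M,M]$.

(ii) $\bar w_{jl}\le M\delta_c$ for all $j\ne l$.

Condition (i) keeps expected degrees bounded and permits an arbitrarily small mobility rate. Condition (ii) gives each firm a growing number of potential partners. Local markets may therefore be isolated from one another, provided their size grows. The substantive restriction in the model is that, within an observed class, a firm's type is unrelated to its location and expected size.

For $\omega\in\{0,1\}$, the risk of an estimator of $\theta=(\alpha,\beta)$ is
$$R_c(\hat\theta,\Gamma)=\frac1c\,\mathbb E\Big[\sum_j(\hat\beta_j-\beta_j)^2+\omega\sum_i(\hat\alpha_i-\alpha_i)^2\Big].$$
These correspond to the two losses in CHS. Let $\theta_{(j)}$ consist of $\beta_j$ and, if $\omega=1$, the effects of the workers whose first employer is $j$. The loss is then $c^{-1}\sum_j\|\hat\theta_{(j)}-\theta_{(j)}\|^2$.

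## 3 Empirical Bayes with Link Formation

### 3.1 The Prior Implied by Matching

Call a market *Gaussian* if its types, then written $\eta_j$, are standard normal in $\mathbb R^k$ with $k\le\infty$, each $b(x,\cdot)$ is affine, and each $\Gamma_p$ is Gaussian. Then $\log\kappa_p$ is quadratic. This is the form produced by logit matching with quadratic surplus (Choo and Siow, 2006; Dupuy and Galichon, 2014).

Let $\eta_{[i]}=S_i\eta$ stack the types of worker $i$'s employers, and let $\Sigma_i$ be their covariance under her $\Gamma_p$. We can write
$$y_i=\mu_i+A_i\eta_{[i]}+\Omega_i^{1/2}\varepsilon_i,\tag{3.1}$$
where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,I_T)$ given $(\mathcal G,\eta)$. The coefficients depend on $i$ only through her pattern.

For finite $k$, Bayes' rule gives
$$p(\eta\mid\mathcal G)\propto\exp\{-\tfrac12\eta'H\eta-\Phi(\eta)\},\qquad H=I+\sum_iS_i'(\Sigma_i^{-1}-I)S_i,\qquad\Phi=\sum_ew_e\kappa_e.$$

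For example, take one class, $T=2$, $k=1$, and correlation $\rho$ between a mover's employers. Then
$$H=I+\frac{\rho^2\mathsf D-\rho\mathsf A}{1-\rho^2},$$
where $\mathsf D$ and $\mathsf A$ are the degree and adjacency matrices of the mover graph. This is the Bethe Hessian used in spectral clustering (Saade, Krzakala and Zdeborová, 2014; Dong and McKenzie, 2026). If $\rho>0$ and the average degree exceeds $1+1/\rho$, then $\mathbf 1'H\mathbf 1<0$. The term $\Phi$ is therefore needed even to make the prior proper. The next result shows that its role can be played by setting the negative eigenvalues of $H$ to zero. Call the resulting matrix $H_+$.

**Theorem 3.1 (Structural Prior).** *Let a Gaussian market with $k<\infty$ satisfy Assumption 2.1. Let $C_\kappa=\max_{p,s}\mathbb E\|\nabla_{\eta_s}\kappa_p\|^2$, computed with independent types. Suppose $C_\kappa<\infty$, which always holds if $T=2$. Put $\Delta_c=\sum_{j\ne l}\bar w_{jl}^2$.*

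*(i) $\mathbb E\|\nabla\log p(\eta\mid\mathcal G)+H_+\eta\|^2\le C_\kappa\Delta_c$.*

*(ii) Suppose $A_i'\Omega_i^{-1}A_i\succeq\gamma I$ for every pattern, with $0<\gamma\le1$. Then*
$$\hat\eta=\Big(H_++\sum_iS_i'A_i'\Omega_i^{-1}A_iS_i\Big)^{-1}\sum_iS_i'A_i'\Omega_i^{-1}(y_i-\mu_i)$$
*satisfies $\mathbb E\|\hat\eta-\mathbb E[\eta\mid Y,\mathcal G]\|^2\le C_\kappa\Delta_c/\gamma^2$.*

If $\bar w_{jl}=O(1/c)$, then $\Delta_c=O(1)$, and the implied estimator of $\beta$ is within $O(1/c)$ of the Bayes risk. The rank condition in (ii) holds generically with one factor but fails with more. Section 4 does not use it.

### 3.2 Linear Prediction on Trees

The distance between two firms is the smallest number of workers on a path joining them. The *neighborhood* $\mathcal N_h(j)$ contains the workers with an employer at distance less than $h$ from $j$, together with all their employers. It has one edge per slot and is typically a tree.

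On a tree of firms and workers, define the *tree law* as follows. Draw the root's type from its class. Moving outward, draw each worker's variables and her remaining employers' types from $\Gamma_p$, given the type of the employer already reached. On a finite tree, the types have density $\prod_i\kappa_i$. The law does not depend on the root, and it restricts to the tree law on any subtree.

Let $Y_h$ stack the outcomes in the depth-$h$ neighborhood of the root $o$. The best linear predictor under the tree law is
$$\mathbb E\theta_{(o)}+\operatorname{Cov}(\theta_{(o)},Y_h)\operatorname{Var}(Y_h)^{-1}(Y_h-\mathbb EY_h).\tag{3.2}$$
Denote its total mean squared error by $\bar v_h$. This is a function of the tree and is nonincreasing in $h$.

### 3.3 Determination of the Moments

The *shape* of a path records the patterns and slots along it. Each covariance in (3.2) depends only on the shape of the path between the two nodes. Given integers $h$ and $m$, the estimator has four steps.

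**Step 1: outcome moments.** Clip outcomes to $[-m,m]$. Consider a shape that runs from a worker $i$ to a worker $i'$ and contains $n\ge1$ workers. Firm $j$ *qualifies* if $\mathcal N_n(j)$ is a tree that contains such a path with $j$ as the first employer of $i$. Average $y_iy_{i'}'$ over these paths for each qualifying firm, and then over qualifying firms. Estimate the means in the same way and form covariances. Empty averages are zero.

**Step 2: firm effects.** Movers' mean outcome changes give the class means of $\beta$. To obtain $\operatorname{Cov}(\beta_{j_0},y_{i'})$, extend the shape of the path from $j_0$ to $i'$ backward by $m$ new movers, chosen by a fixed rule. Mover $i_a$ works at $j_{a-1}$ in period $t_a$ and at a new firm $j_a$ in period $t_a'$. Their outcome changes telescope, so
$$\operatorname{Cov}(\beta_{j_0},y_{i'})=\sum_{a=1}^m\operatorname{Cov}(y_{i_at_a}-y_{i_at_a'},\,y_{i'})+\operatorname{Cov}(\beta_{j_m},y_{i'}).\tag{3.3}$$
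Drop the last term and estimate the others by Step 1.

**Step 3: worker effects.** Use $\mathbb E\alpha_i=\mathbb Ey_{i1}-\mathbb E\beta_{j(i,1)}$ and, for any $t'\ne t$,
$$\operatorname{Cov}(\alpha_i,y_{i't})=\operatorname{Cov}(y_{it'},y_{i't})-\operatorname{Cov}(\beta_{j(i,t')},y_{i't}).$$

**Step 4: prediction.** If $\mathcal N_h(j)$ is a tree, evaluate (3.2) on it with the original outcomes and the estimated moments, using a pseudoinverse if necessary. Clip each coordinate to $[-h,h]$. For other firms report zero.

Call the result $\hat\theta^{h,m}$. It requires only averages and one linear system per firm.

## 4 Asymptotic Optimality

### 4.1 Irrelevance of Distant Types

The graph near firm $j$ is approximated by a branching tree $\mathcal T_j$ whose root has label $j$. For each career $e\ni l$, a firm node labeled $l$ receives a Poisson$(w_e)$ number of child workers. Each of them brings new firm nodes, labeled by the other firms in $e$. Let $\mathcal T$ be $\mathcal T_j$ with $j$ uniform, and define
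$$V_c(\Gamma)=\lim_{h\to\infty}\mathbb E\,\bar v_h(\mathcal T).$$

In a Gaussian market this can be computed by the Kalman recursion on a tree (Chou, Willsky and Benveniste, 1994). Start with $J_l=0$ at depth $h$. For a child $i$ of firm $j$ whose other employers are $l_1,l_2,\dots$, set
$$K_i=\Sigma_i^{-1}+A_i'\Omega_i^{-1}A_i+\operatorname{diag}(0,J_{l_1},J_{l_2},\dots),\qquad J_j=\sum_{i\text{ child of }j}\big\{([K_i^{-1}]_{jj})^{-1}-I\big\}.$$
The prediction error of $\eta_o$ then has covariance $(I+J_o)^{-1}$.

For a Gaussian market, let $\underline v_h$ be the total conditional variance of $\theta_{(o)}$ given $Y_h$ *and the types of all firms at depth $h$*. By the Markov property, the outcomes and types beyond depth $h$ add nothing to this information. Hence $\underline v_h$ is nondecreasing in $h$, and
$$\mathbb E\,\underline v_h(\mathcal T)\le V_c(\Gamma)\le\mathbb E\,\bar v_h(\mathcal T).\tag{4.1}$$

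**Theorem 4.1 (Boundary Irrelevance).** *For every Gaussian market with $k\le\infty$, under Assumptions 2.1 and 2.2,*
$$\lim_{h\to\infty}\limsup_{c\to\infty}\mathbb E[\bar v_h(\mathcal T)-\underline v_h(\mathcal T)]=0.$$

The theorem does not require weak dependence. The boundary can contain exponentially many firms, and their types can remain highly informative about the root as $h\to\infty$. The outcomes already carry that information.

### 4.2 Optimality among All Estimators

**Definition 4.1.** Two markets are *equivalent* if their tree laws give the effects and outcomes the same means and covariances on every finite tree. Let $\mathcal M(\Gamma,M)$ be the set of markets that are equivalent to $\Gamma$ and satisfy Assumption 2.1 with constant $M$.

Equivalent markets have the same $V_c$.

**Lemma 4.1 (Gaussian Counterpart).** *Every market satisfying Assumption 2.1 is equivalent to a Gaussian market that satisfies it, possibly with a larger constant.*

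We can now state the main result. Infima range over all measurable functions of $(Y,\mathcal G)$, including those that depend on $\Gamma$ and $w$.

**Theorem 4.2 (Exact Minimax Risk).** *There are sequences $h_c$ and $m_c$, depending only on $\mathcal P$ and $(\delta_c)$, such that $\hat\theta^{\rm eb}=\hat\theta^{h_c,m_c}$ has the following properties. They hold for both losses, for every market satisfying Assumption 2.1, and for every sequence of weights satisfying Assumption 2.2.*

*(i) $R_c(\hat\theta^{\rm eb},\Gamma)\le V_c(\Gamma)+o(1)$.*

*(ii) If $\Gamma$ is Gaussian, then $\inf_{\hat\theta}R_c(\hat\theta,\Gamma)=V_c(\Gamma)+o(1)$. Thus $\hat\theta^{\rm eb}$ attains the Bayes risk.*

*(iii) For all sufficiently large $M$, both*
$$\inf_{\hat\theta}\sup_{\Gamma'\in\mathcal M(\Gamma,M)}R_c(\hat\theta,\Gamma')\qquad\text{and}\qquad\sup_{\Gamma'\in\mathcal M(\Gamma,M)}R_c(\hat\theta^{\rm eb},\Gamma')$$
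*equal $V_c(\Gamma)+o(1)$.*

The optimal risk depends on mobility only through $\mathcal T$. For example, if all firms have the same class and expected degrees, it is the same for one integrated market as for $\sqrt c$ isolated ones.

The proof also describes the posterior, which is needed for intervals and for decisions about individual firms. Let $\tilde\beta_{j,h}$ and $\bar s_{j,h}^2$ be the predictor (3.2) of $\beta_j$ on $\mathcal N_h(j)$ and its error variance. Define them arbitrarily if the neighborhood is not a tree.

**Corollary 4.1 (Posterior Normality).** *In the setting of Theorem 4.2(ii), suppose firm effects have positive variance in each class. Then*
$$\lim_{h\to\infty}\limsup_{c\to\infty}\frac1c\sum_j\mathbb E\big\|\mathbb P(\beta_j\in\cdot\mid Y,\mathcal G)-\mathcal N(\tilde\beta_{j,h},\bar s_{j,h}^2)\big\|_{\rm TV}=0.$$

### 4.3 Comparison to Adjacency-Based Shrinkage

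Write the model as $Y=B\theta+U$. Let $L=B'B$, and let $\mathcal A$ be the normalized adjacency matrix of the worker–firm graph, with zero rows for isolated firms. The CHS estimator $\hat\beta(\lambda)$ is the demeaned firm block of
$$(L+\Lambda^*)^{-1}B'(Y-\mu\mathbf 1),\qquad\Lambda^*=\Lambda^{1/2}(I-\phi\mathcal A)\Lambda^{1/2},\qquad\Lambda=\operatorname{diag}(\lambda_aI,\lambda_bI).$$
Here $\lambda=(\mu,\lambda_a,\lambda_b,\phi)$ satisfies $|\mu|\le\bar\mu$, $\lambda_a,\lambda_b>0$ and $|\phi|\le\bar\phi<1$.

Take the one-factor example of Section 3.1, with $\beta_j=\eta_j$, $u_i\sim\mathcal N(0,\sigma^2I)$ and $\omega=0$. Let weights be constant within patterns, with $d$ expected movers per firm, counting arrivals and departures, and a fixed expected number of stayers. Then $V_c=V$ does not depend on $c$. The trivial estimator $\hat\beta=0$ has risk one.

**Proposition 4.1 (Information in the Network).** *Hold all parameters other than $\sigma$ fixed.*

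*(i) If $d\rho^2>1$, then $V\le1/(d\rho^2)$ for every $\sigma$.*

*(ii) If $d\rho^2\le1$, then $V\to1$ as $\sigma\to\infty$.*

*(iii) For all $d$ and $\rho$,*
$$\liminf_{\sigma\to\infty}\liminf_{c\to\infty}\mathbb E\Big[\inf_\lambda\frac1c\,\mathbb E\big[\|\hat\beta(\lambda)-\beta\|^2\mid\theta,B\big]\Big]\ge1.$$

The threshold $d\rho^2=1$ is that of Kesten and Stigum (1966); see Mossel, Roch and Sly (2013) for Gaussian trees. Above it, the risk stays below $1/(d\rho^2)$ no matter how noisy the outcomes are. The CHS family loses this information even when its hyperparameters minimize the true risk. Since $d\rho^2$ can be arbitrarily large, so can the ratio of the two risks.

## 5 Conclusion

When sorting generates a sparse network, linear shrinkage with the right covariances is minimax among all estimators of the two-way effects. It is asymptotically Bayes in Gaussian markets. Chains of movers identify these covariances without a connected set or a model of matching. Data-driven choices of $h$ and $m$, firm sizes that depend on latent types, and the Bayes risk of non-Gaussian markets remain open.

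## A Proofs of Main Results

"Uniformly" means over firms, and over markets and weights that satisfy Assumptions 2.1 and 2.2 with a given $M$. We write $i\sim j$ if $j$ employs $i$, and $d_j$ for the number of such workers. The constant $C$ may change between lines.

### A.1 Proof of the Structural Prior

**Proof of Theorem 3.1.** Unconditionally, the types are independent. Each $\kappa_e$ has conditional mean one given any single type. The terms of $\nabla_j\Phi=\sum_{e\ni j}w_e\nabla_j\kappa_e$ therefore have mean zero given $\eta_j$. Two terms are uncorrelated unless their careers share a second firm. Hence
$$\mathbb E\|\nabla\Phi\|^2\le C_\kappa\Delta_c.$$
For two employers with canonical correlations $\rho_a$, the Hermite expansion of $\kappa_p$ gives
$$\mathbb E\|\nabla_{\eta_s}\kappa_p\|^2=\prod_a(1-\rho_a^2)^{-1}\sum_a\frac{\rho_a^2}{1-\rho_a^2}<\infty.$$

For (i), write $H=H_+-H_-$ and put
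$$z=-\nabla\log p(\eta\mid\mathcal G)-H_+\eta=\nabla\Phi-H_-\eta.$$
Given $\mathcal G$, both $\eta$ and the score are square integrable. Integration by parts, as in Hyvärinen (2005), gives
$$\mathbb E[(H\eta+\nabla\Phi)'H_-\eta\mid\mathcal G]=\operatorname{tr}H_-\ge0.$$
Since $HH_-=-H_-^2$, it follows that $\mathbb E[\nabla\Phi'H_-\eta\mid\mathcal G]\ge\mathbb E[\|H_-\eta\|^2\mid\mathcal G]$. Expanding the square yields $\mathbb E\|z\|^2\le\mathbb E\|\nabla\Phi\|^2$.

For (ii), let $K$ be the matrix inverted in $\hat\eta$. The posterior score is $-K(\eta-\hat\eta)-z$, and it has posterior mean zero. So
$$\hat\eta-\mathbb E[\eta\mid Y,\mathcal G]=K^{-1}\mathbb E[z\mid Y,\mathcal G].$$
Firms without workers form an identity block of $K$. On the other firms, the sum in $K$ is at least $\gamma I$. Thus $K\succeq\gamma I$, and Jensen's inequality finishes the proof. ∎

### A.2 Local Approximation

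Fix $h\ge1$ and one or two distinct root firms. Define a law $\tilde{\mathbb P}$ for the whole economy as follows.

1. Grow independent branching trees from the roots to depth $h$, with variables drawn from the tree law. If two firm nodes have the same label, declare a *collision* and stop. Otherwise identify nodes with their labels, and let $\mathcal I$ be the set of firms at depth less than $h$.
2. Give the firms outside the trees independent types.
3. For each career disjoint from $\mathcal I$, generate workers as in Section 2.

Without a collision, the trees are exactly the depth-$h$ neighborhoods of the roots.

**Lemma A.1.** *$\|\mathbb P-\tilde{\mathbb P}\|_{\rm TV}\to0$ uniformly.*

**Proof.** The sums $\nu_l=\sum_{e\ni l}w_e$ are bounded by a constant $\bar\nu$. The size of the forest is therefore uniformly tight, and it suffices to consider forests with at most $N$ nodes.

Expand one firm node $l$ at a time. A new worker brings a label already present with probability at most $NM\delta_c$. Two new workers bring the same label with probability at most $\sum_{l'}\bar w_{ll'}^2\le T\bar\nu M\delta_c$. The probability of a collision thus tends to zero.

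Without a collision, both laws contain a factor $w_e\kappa_e$ for each worker in the forest, and the same factorials. They differ only in the Poisson exponentials of the careers that meet $\mathcal I$. Hence
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\sum_{l\in\mathcal I}\nu_l-\sum_{e\cap\mathcal I\ne\emptyset}w_e\kappa_e\Big)\ge e^{-X},\qquad X=\sum_{e\cap\mathcal I\ne\emptyset}w_e(\kappa_e-1).$$
It remains to show that $\tilde{\mathbb E}[1\wedge|X|]\to0$ given the forest.

First let $\mathbb E_0$ refer to independent types. For a function $f$ of $n\le T$ types, put
$$Df=f-\sum_s\mathbb E_0[f\mid\xi_s]+(n-1)\mathbb E_0f.$$
This operator has norm at most $2T$ in both $L^1$ and $L^\infty$. It satisfies $D\kappa=\kappa-1$ and $\mathbb E_0[Df\mid\xi_s]=0$.

For $K>1$, let $\kappa^K=\kappa1\{\kappa\le K\}$. Assumption 2.1(ii) gives $\mathbb E_0[\kappa-\kappa^K]\le M/\log K$. The variables $D\kappa_e^K$ are uncorrelated for careers that share at most one firm. The careers sharing two firms with a given career have total weight at most $T^2M\delta_c$. Therefore
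$$\mathbb E_0|X|\le\frac{2TN\bar\nu M}{\log K}+2T^2K(N\bar\nu M\delta_c)^{1/2}.$$
Letting $c\to\infty$ and then $K\to\infty$ shows that $\mathbb E_0|X|\to0$.

Under $\tilde{\mathbb P}$, the types have density $\prod_i\kappa_i$, with at most $N$ factors. Each factor exceeds $K'>1$ with probability at most $M/\log K'$. Thus
$$\tilde{\mathbb E}[1\wedge|X|]\le NM/\log K'+(K')^N\,\mathbb E_0|X|.$$
Let $c\to\infty$ and then $K'\to\infty$. ∎

Let $\psi$ be a bounded function of a depth-$h$ neighborhood and its outcomes. Applying the lemma with one root for the mean and two roots for the variance gives, uniformly,
$$\frac1c\sum_j\psi(\mathcal N_h(j))-\mathbb E\psi(\mathcal T)\to_p0.\tag{A.1}$$

### A.3 Proof of Boundary Irrelevance

We use the *mass transport principle* (Benjamini and Schramm, 2001; Aldous and Lyons, 2007). Suppose a random graph $G$ with root $o$ is a local limit in distribution of finite graphs rooted at a uniform firm. Then
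$$\mathbb E\sum_lf(G,o,l)=\mathbb E\sum_lf(G,l,o)$$
for every nonnegative measurable $f$ that is invariant under isomorphisms. The sums run over firms. As a consequence, an invariant property that holds almost surely at the root holds almost surely at every firm.

**Lemma A.2.** *Let a locally finite random tree satisfy the mass transport principle, with $\mathbb Ed_o^3<\infty$. For any Gaussian market satisfying Assumption 2.1, $\bar v_h-\underline v_h\to0$ almost surely.*

**Proof.** The claim is immediate on finite trees. Condition on an infinite tree, center all variables, and work in their Gaussian Hilbert space.

Let $\mathcal Y$ be the closed span of all outcomes. Let $\mathcal F_h$ be the closed span of $\mathcal Y$ and the types at depth at least $h$. Define
$$\mathcal V=\Big(\bigcap_h\mathcal F_h\Big)\cap\mathcal Y^\perp,$$
and let $\Pi$ be the orthogonal projection onto $\mathcal V$. This space does not depend on the root. Convergence of monotone projections gives
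$$\bar v_h-\underline v_h\to\mathbb E\|\Pi\theta_{(o)}\|^2.$$
We show that the limit is zero.

The off-diagonal blocks of $\Sigma_i$ are restrictions of integral operators with square integrable kernels, by Assumption 2.1(ii). So $\Sigma_i-I$ is Hilbert–Schmidt. Also $\Sigma_i\succeq I/M$ and $\Omega_i\succeq I/M$, and $A_i$ is bounded with finite rank. Hence
$$Q_i=\Sigma_i^{-1}-I+A_i'\Omega_i^{-1}A_i$$
is Hilbert–Schmidt. When $k=\infty$, bounded operators act on $\eta_{[i]}$ coordinatewise in $L^2$. Write $[\,\cdot\,]_j$ for the block of firm $j$.

*Step 1: a linear equation for elements of $\mathcal V$.* Put
$$r_j=(1-d_j)\eta_j+\sum_{i\sim j}[\Sigma_i^{-1}\eta_{[i]}]_j.$$
Each summand has covariance $I$ with $\eta_j$ and zero covariance with the other types in $\eta_{[i]}$. So $\operatorname{Cov}(r_j,\eta_j)=I$.

Now take $l\ne j$. By the Markov property, the summand for the worker leading toward $l$ is uncorrelated with $\eta_l$. Each of the other $d_j-1$ summands has conditional mean $\eta_j$ given $(\eta_j,\eta_l)$. Hence $\operatorname{Cov}(r_j,\eta_l)=0$.

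It follows from (3.1) that
$$q_j=r_j-\sum_{i\sim j}[A_i'\Omega_i^{-1/2}\varepsilon_i]_j$$
is uncorrelated with every outcome and with every $\eta_l$, $l\ne j$. It is therefore orthogonal to $\mathcal F_h$ for large $h$, and so to $\mathcal V$.

For $X\in\mathcal V$, let $g_j=\mathbb E[X\eta_j]$, which is square summable by Bessel's inequality. Orthogonality of $X$ to $y_i$ and to $q_j$ gives
$$\mathbb E[X\varepsilon_i]=-\Omega_i^{-1/2}A_ig_{[i]},\qquad g_j+\sum_{i\sim j}[Q_ig_{[i]}]_j=0.\tag{A.2}$$

*Step 2: summability over the tree.* Index the scalar innovations by $a=(i,t)$. The $\varepsilon_a$ are orthonormal. Let $g^a$ correspond to $X=\Pi\varepsilon_a$, so that $g_j^a=\mathbb E[\varepsilon_a\Pi\eta_j]$. Bessel's inequality, applied to each coordinate of $\Pi Q_i\eta_{[i]}$, gives
$$\sum_a\|Q_ig_{[i]}^a\|^2\le\operatorname{tr}(Q_i\Sigma_iQ_i)\le C.$$
By (A.2) and the Cauchy–Schwarz inequality, $\sum_ad_j\|g_j^a\|^2\le Cd_j^3$.

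For each $a=(i,t)$, let firm $j$ send mass $d_j\|g_j^a\|^2$ to the first employer of $i$. This rule does not depend on the root. It is measurable because $\Pi$ is obtained from iterated limits of finite-dimensional projections. The expected mass sent by the root is at most $C\,\mathbb Ed_o^3$. By mass transport, almost surely every firm receives finite mass. Thus, for almost every tree,
$$\sum_jd_j\|g_j^a\|^2=\sum_i\|g_{[i]}^a\|^2<\infty\quad\text{for every }a.\tag{A.3}$$

*Step 3: the innovations are orthogonal to $\mathcal V$.* Fix $a$ and write $g=g^a$. Multiply the second equation in (A.2) by $g_j'$ and sum over $j$. All sums converge absolutely by (A.3). Let $\pi(i)$ be the parent firm of worker $i$. Every firm except the root is the child of exactly one worker, so rearranging gives
$$0=\|g_o\|^2+\sum_i\big(g_{[i]}'\Sigma_i^{-1}g_{[i]}-\|g_{\pi(i)}\|^2\big)+\sum_i\|\Omega_i^{-1/2}A_ig_{[i]}\|^2.$$
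Each bracket is nonnegative. Indeed, $g'\Sigma^{-1}g\ge2x'g-x'\Sigma x$ for every $x$. Take $x$ equal to $g$ in the parent block and zero elsewhere, and recall that the diagonal blocks of $\Sigma_i$ are identities.

Every term therefore vanishes. By (A.2), $\Pi\varepsilon_a$ is orthogonal to all innovations, including $\varepsilon_a$ itself. Hence $\Pi\varepsilon_a=0$.

*Step 4: the effects are orthogonal to $\mathcal V$.* Since $\Pi y_i=0$, Step 3 gives $\Pi A_i\eta_{[i]}=0$. By Assumption 2.1(i), this says that
$$\Pi\,\mathbb E[\alpha_i\mid\eta_{[i]}]+\Pi\beta_{j(i,t)}=0\quad\text{for all }i,t.\tag{A.4}$$
So $\Pi\beta_j$ is the same for any two firms that share a worker, and hence for all firms.

The tree contains an infinite ray $j_1,j_2,\dots$. By Assumption 2.1(iii), the maximal correlation between two employers of a worker is at most $1-1/M$. Covariances along the ray therefore decay geometrically, and $n^{-1}\sum_{s\le n}\beta_{j_s}\to0$ in $L^2$. Applying $\Pi$ shows that the common value of $\Pi\beta_j$ is zero.

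Finally, $\alpha_i-\mathbb E[\alpha_i\mid\eta_{[i]}]$ is a linear function of $\varepsilon_i$ plus a variable independent of all types and outcomes. Step 3 and (A.4) give $\Pi\alpha_i=0$. ∎

**Proof of Theorem 4.1.** The gap is nonincreasing in $h$. If the theorem fails, there are $\epsilon>0$ and $c_n\to\infty$ such that $\mathbb E[\bar v_n-\underline v_n]\ge\epsilon$ at $c=c_n$. By tightness, a subsequence of the trees $\mathcal T$, with firm labels erased, converges locally. By Lemma A.1, the limit is also the local limit of $\mathcal G$ rooted at a uniform firm. It therefore satisfies the mass transport principle.

Root degrees are stochastically bounded by a Poisson$(\bar\nu)$ variable, and $\bar v_h\le C(1+d_o)$. So the limit tree has $\mathbb Ed_o^3<\infty$ and $\mathbb E[\bar v_h-\underline v_h]\ge\epsilon$ for every $h$. This contradicts Lemma A.2 by dominated convergence. ∎

### A.4 Construction of the Gaussian Counterpart

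We use the following form of the Feldman–Hájek theorem (Bogachev, 1998). Suppose $\Sigma\succeq\epsilon I$ for some $\epsilon>0$, and $\Sigma-I$ is Hilbert–Schmidt with eigenvalues $\tau_a$. Then $\mathcal N(0,\Sigma)$ has a density relative to $\mathcal N(0,I)$, with finite Kullback–Leibler divergence $\frac12\sum_a[\tau_a-\log(1+\tau_a)]$.

**Proof of Lemma 4.1.** For each class, choose an orthonormal basis $(f_a)$ of the mean-zero functions in $L^2(F_x)$. Let $\Gamma_p^G$ be the Gaussian law of $((\eta_{sa}),\alpha,u)$ with the same means and covariances as $((f_a(\xi_s)),\alpha,u)$ under $\Gamma_p$. If a basis is finite, pad the type with independent normal coordinates. Define the firm effect by replacing $f_a$ with $\eta_a$ in the expansion of $b(x,\cdot)$.

*Equivalence.* Moments involving one worker and her employers agree by construction. Let $Z$ be a centered effect, outcome or basis coordinate attached to that worker or her employers. Then
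$$\mathbb E[Z\mid\xi_s]=\sum_a\operatorname{Cov}(Z,f_a(\xi_s))f_a(\xi_s).$$
Under $\Gamma_p^G$, the same formula holds with $\eta_{sa}$ in place of $f_a(\xi_s)$. Every covariance on a tree is computed by iterating these conditional expectations along a path. So all covariances agree.

*Assumption 2.1.* Condition (i) follows from the covariances and normality. The original conditions (ii) and (iii) imply that $\Sigma_p-I$ is Hilbert–Schmidt and that $\Sigma_p\succeq I/M$. The Feldman–Hájek theorem then gives a density with $\mathbb E\log_+\kappa_p<\infty$. A pair of types with canonical correlations $\rho_a$ has a density of squared norm $\prod_a(1-\rho_a^2)^{-1}<\infty$. This proves (ii).

For (iii), write $\eta=\zeta+M^{-1/2}Z$, with $\zeta\sim\mathcal N(0,\Sigma_p-I/M)$ and an independent standard normal $Z$. The Hermite expansion gives $\operatorname{Var}\mathbb E[f(\eta_s)\mid\zeta_s]\le(1-1/M)\operatorname{Var}f(\eta_s)$. The $\eta_s$ are independent given $\zeta$, so
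$$\operatorname{Var}\sum_sf_s(\eta_s)\ge\sum_s\mathbb E\operatorname{Var}(f_s(\eta_s)\mid\zeta_s)\ge M^{-1}\sum_s\operatorname{Var}f_s(\eta_s).\qquad∎$$

### A.5 Proof of Asymptotic Optimality

**Lemma A.3 (Lower Bound).** *In a Gaussian market, for each fixed $h$, $\inf_{\hat\theta}R_c(\hat\theta,\Gamma)\ge\mathbb E\,\underline v_h(\mathcal T)-o(1)$.*

**Proof.** Work under $\tilde{\mathbb P}$ with root $j$ and no collision. Condition on the data and on the types of all firms outside $\mathcal I$. The workers generated outside the tree depend only on those types. So $\theta_{(j)}$ is conditionally normal, with coordinate variances $s_v^2\le C$ that sum to $\underline v_h$.

For a standard normal $Z$, the function $a\mapsto\mathbb E[(sZ-a)^2\wedge K]$ is minimized at zero. Every estimator therefore satisfies
$$\tilde{\mathbb E}\Big[1\{d_j\le K\}\sum_v(\hat\theta_v-\theta_v)^2\wedge K\Big]\ge\tilde{\mathbb E}\Big[1\{d_j\le K\}\sum_v(s_vZ)^2\wedge K\Big].$$
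The sums run over the coordinates of $\theta_{(j)}$, and both integrands are set to zero on a collision.

The left integrand is at most $K(K+1)$. Lemma A.1 lets us replace $\tilde{\mathbb P}$ by $\mathbb P$ there, with an error that vanishes uniformly over $j$ and over estimators. The right side differs from $\mathbb E\,\underline v_h(\mathcal T_j)$ by an amount that vanishes as $c\to\infty$ and then $K\to\infty$. Average over $j$. ∎

**Lemma A.4 (Upper Bound).** *For each $M$ there is a constant $C_M$ such that, for every $h$,*
$$\limsup_{m\to\infty}\limsup_{c\to\infty}\sup_{\Gamma,w}\Big\{R_c(\hat\theta^{h,m},\Gamma)^{1/2}-\big(\mathbb E\,\bar v_h(\mathcal T)\big)^{1/2}\Big\}\le\frac{C_M}h.$$
*The supremum is over markets and weights that satisfy the assumptions with constant $M$.*

**Proof.** *Moments.* Fix $m$ and a shape. By Assumption 2.2, the root of $\mathcal T$ qualifies with probability bounded away from zero. Given the tree, each path of that shape has the same clipped moments. Apply (A.1) to the numerator and denominator of the average in Step 1. The average converges in probability, uniformly, to the clipped moment.

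Clipping changes the expectation of a product of two outcomes $y,\tilde y$ by at most
$$\mathbb E\big[|y\tilde y|(1\{|y|>m\}+1\{|\tilde y|>m\})\big]\le C/m^2.$$
The same bound holds for means. Equation (3.3) has $m$ estimated terms, and its remainder is at most $C(1-1/M)^m$. So each moment in (3.2) is estimated with error at most $C/m+o_p(1)$, uniformly.

*Predictions.* Let $\tilde\theta$ be the output of Step 4 with the true moments. By Lemma A.1 and tightness, $\mathcal N_h(j)$ belongs to a finite set of trees, outside an event of arbitrarily small probability. On each tree, $\operatorname{Var}(Y_h)\succeq I/M$. Hence $\hat\theta^{h,m}_{(j)}-\tilde\theta_{(j)}\to_p0$ uniformly, as $c\to\infty$ and then $m\to\infty$.

*Risk.* Both squared errors at firm $j$ are at most $Z_j=2\sum_v(h^2+\theta_v^2)$, summed over the coordinates of $\theta_{(j)}$. On $\mathcal T_j$, this variable is uniformly bounded in $L^2$. It has exactly the same mean under $\mathbb P$. Applying Lemma A.1 to $Z_j\wedge K$ gives
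$$\mathbb E(Z_j-K)_+=\mathbb EZ_j-\mathbb E[Z_j\wedge K]\le C/K+o(1).$$
Thus the risk of $\hat\theta^{h,m}$ equals, up to a vanishing error, the risk of the clipped predictor (3.2) on $\mathcal T$.

Clipping increases the absolute error in a coordinate by at most $(|\theta_v|-h)_+\le\theta_v^2/h$. Minkowski's inequality and the fourth moment bound complete the proof. ∎

**Proof of Theorem 4.2.** For each integer $n$, choose $h(n)\ge n\max(1,C_n)$. By Lemma A.4 with $M=n$, there are $m(n)$ and strictly increasing $c(n)$ such that the supremum in that lemma is at most $2/n$ for all $c\ge c(n)$ and both losses. Set $(h_c,m_c)=(h(n),m(n))$ for $c(n)\le c<c(n+1)$.

The assumptions weaken as $M$ grows, and $\bar v_h$ is the same in equivalent markets. So for every fixed $M$,
$$\sup_{\Gamma'\in\mathcal M(\Gamma,M)}R_c(\hat\theta^{\rm eb},\Gamma')\le\mathbb E\,\bar v_{h_c}(\mathcal T)+o(1).$$
Apply (4.1) and Theorem 4.1 to the Gaussian counterpart $\Gamma^G$. Since $h_c\to\infty$, the right side is $V_c(\Gamma)+o(1)$. This proves (i) and the upper bounds in (ii) and (iii).

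Lemma A.3, (4.1) and Theorem 4.1 give the lower bound in (ii). For large $M$, Lemma 4.1 places $\Gamma^G$ in $\mathcal M(\Gamma,M)$. The minimax risk is then at least
$$\inf_{\hat\theta}R_c(\hat\theta,\Gamma^G)=V_c(\Gamma)+o(1),$$
which proves (iii). ∎

**Proof of Corollary 4.1.** Take $\omega=0$. With the conditioning in Lemma A.3, $\beta_j$ is normal with variance $\underline v_h$. Given the tree, its conditional mean differs from $\tilde\beta_{j,h}$ by a variable with second moment $\bar v_h-\underline v_h$. The expected Kullback–Leibler divergence of this law from $\mathcal N(\tilde\beta_{j,h},\bar v_h)$ is therefore $\frac12\log(\bar v_h/\underline v_h)$.

Write the centered effect as $b'\eta_j$. The variable $b'q_j$ from the proof of Lemma A.2 is orthogonal to $\mathcal F_1$ and has covariance $\|b\|^2$ with $\beta_j$. Hence
$$\underline v_h\ge\frac{\|b\|^4}{\operatorname{Var}(b'q_j)}\ge\frac1{C(1+d_j)^2}.$$
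By Theorem 4.1, $\bar v_h/\underline v_h\to1$ in probability for a uniform root, in the stated order of limits. Pinsker's inequality and convexity of total variation give the claim under $\tilde{\mathbb P}$.

The expected distance in the corollary is the total variation distance between two joint laws of the data and $\beta_j$. Replacing $\tilde{\mathbb P}$ by $\mathbb P$ changes it by at most $2\|\mathbb P-\tilde{\mathbb P}\|_{\rm TV}$. ∎

### A.6 Proof of the Comparison

**Proof of Proposition 4.1.** The firms in $\mathcal T$ form a Poisson$(d)$ branching tree, and $V=\lim_h\mathbb E\,\underline v_h$ by Theorem 4.1.

(i) Let $Z_h$ be $(d\rho)^{-h}$ times the sum of the types at depth $h$. Then $\mathbb E[Z_h\beta_o]=1$. The expected number of ordered pairs at depth $h$ whose last common ancestor is $a$ levels up equals $d^{h+a}$. Each such pair has covariance $\rho^{2a}$. So
$$\mathbb EZ_h^2=\sum_{a=0}^h(d\rho^2)^{a-h}\le\Big(1-\frac1{d\rho^2}\Big)^{-1}.$$
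Predicting $\beta_o$ by $Z_h/\mathbb EZ_h^2$ shows that $\mathbb E\,\underline v_h\le1-1/\mathbb EZ_h^2\le1/(d\rho^2)$.

(ii) For fixed $h$, the outcomes become uninformative as $\sigma\to\infty$, and $\underline v_h\to1/(1+J^{(h)})$. Here $J^{(0)}=\infty$, and $J^{(h+1)}$ is a sum of Poisson$(d)$ independent copies of $f(J^{(h)})$, where
$$f(x)=\frac{\rho^2x}{1+(1-\rho^2)x}.$$
This function is bounded, nondecreasing and concave, so $\mathbb EJ^{(h+1)}\le d\,f(\mathbb EJ^{(h)})$. If $d\rho^2\le1$, then $d\,f(x)<x$ for all $x>0$, and $\mathbb EJ^{(h)}\to0$. The claim follows from $\mathbb E\,\underline v_h\le V\le1$.

(iii) Write $\hat\beta(\lambda)=G_\lambda(Y-\mu\mathbf 1)$. Its conditional risk is
$$c^{-1}\|G_\lambda(B\theta-\mu\mathbf 1)-\beta\|^2+c^{-1}\sigma^2\|G_\lambda\|_F^2.$$
Fix $K>0$ and consider two cases.

Suppose $\lambda_b\ge K$. For $x=(L+\Lambda^*)^{-1}B'z$,
$$x'\Lambda^*x=z'Bx-\|Bx\|^2\le\|z\|^2/4.$$
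Since $\Lambda^*\succeq(1-\bar\phi)\Lambda$, this gives $\|G_\lambda\|^2\le1/[4(1-\bar\phi)K]$. Also $\mathbb E\sup_\mu\|B\theta-\mu\mathbf 1\|^2\le Cc$, with $C$ independent of $\sigma$. The first term is therefore at least $c^{-1}\|\beta\|^2-W$, where $W\ge0$ does not depend on $\lambda$ and $\mathbb EW\le CK^{-1/2}$.

Suppose $\lambda_b\le K$. For a mover $i$ from $j$ to $l$, let $z_i$ be the unit contrast between her two outcomes. These vectors are orthonormal. The vector $x=B'z_i$ is the unit contrast between $j$ and $l$, and demeaning leaves it unchanged. Thus
$$\|G_\lambda z_i\|\ge x'(L+\Lambda^*)^{-1}x\ge\frac1{x'(L+\Lambda^*)x}\ge\frac1{(L_{jj}+L_{ll})/2+K}.$$
By (A.1), a positive fraction of firms have a departing mover whose two employers have degree below a fixed constant. Hence $c^{-1}\|G_\lambda\|_F^2\ge\epsilon_K>0$ for all such $\lambda$, with probability tending to one. The constant $\epsilon_K$ does not depend on $\sigma$, so the second term exceeds one for large $\sigma$.

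Since $c^{-1}\|\beta\|^2\to1$ in $L^1$, the iterated limit in (iii) is at least $1-CK^{-1/2}$. Let $K\to\infty$. ∎
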